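# A Short Derivation of the Rate for Estimating the Density of a Change-Point

Claude

*Autonomous unpublished manuscript*

**Abstract**

Carrasco and Peltier (2024) estimate the density of random break dates in a panel by deconvolution. Their main theorem gives the asymptotic mean integrated squared error (MISE), the optimal bandwidth and the rate $n^{-1/2}$. It assumes that the dating errors follow the Picard-Yao law exactly, with known fixed scales, that the target density has a square-integrable second derivative, and that the kernel is regular and of second order. This paper gives a shorter proof of that theorem, constants included. We write the Picard-Yao density as a mixture of Laplace densities. Its characteristic function is then the integral of a positive rational function, and one change of variables gives its tail. Plancherel's identity completes the argument.

JEL: C13, C14, C23. Key words: change-point, deconvolution, Laplace mixture, mean integrated squared error.

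## 1 Introduction

When the units of a panel react to a shock at different dates, the distribution of these dates describes how the shock spreads. Each date can only be estimated with an error, so recovering their density is a deconvolution problem. Carrasco and Peltier (2024, hereafter CP) propose a kernel estimator for it. Their Theorem 1 treats errors that follow the limit law of the least-squares break date exactly, with known fixed scales. For a twice differentiable density and a second-order kernel, under the regularity conditions recalled below, it gives the leading term of the MISE and the optimal rate $n^{-1/2}$.

Our aim is to prove this theorem more simply. The only earlier proof we know is that of CP. They first compute the characteristic function (CF) of the error in closed form, through integrations by parts, complex Gaussian integrals and a system of differential equations. They read its tail from a three-term expression in nested radicals, and carry the tail under an integral in a second lemma. Finally, they treat the bias and variance of the deconvolution kernel, quoting the bias expansion from a textbook.

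The closed form can be avoided. The error density is a difference of two Gaussian tail terms. In polar coordinates, both terms are mixtures of the same exponentials, and the difference of their weights is positive. The density is therefore a mixture of Laplace densities. It follows at once that its CF is positive, and monotone convergence shows that the CF is equivalent to $|t|^{-3/2}$. One exact formula for the MISE then gives both bias and variance. We use no result of CP. We also verify that minimizing the exact MISE over all bandwidths is asymptotically the same as minimizing its leading term, a step that CP leave implicit.

The argument borrows from two literatures. The first concerns the error law, which arises in Picard (1985), Yao (1987) and Bai (1997). Its density was given by Bhattacharya and Brockwell (1976) and Yao (1987). A Laplace transform was found earlier by Terent'yev; see Dachian and Negri (2010) for this history. The polar formula for the Gaussian tail is known as Craig's (1991) formula. We have not seen it applied to this density, and that application is our main contribution.

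The second literature concerns kernel estimation. Computing the MISE in the frequency domain is classical; see Watson and Leadbetter (1963) and, for deconvolution, Stefanski and Carroll (1990). Our formula (11) is the analogue of Lemma 2.1 of Delaigle and Meister (2008), who weight the observations differently. Fan (1991) relates deconvolution rates to the tail of the error CF. Chacón et al. (2007) use Fourier methods to study the exact optimal bandwidth for data observed without error.

Section 2 gives the model and assumptions, and Section 3 states the theorem. Section 4 recovers the two other MISE bounds of CP from the same lemma. Section 5 concludes, and Section 6 contains the proofs.

## 2 Model and assumptions

Series $j$ has a break at date $k_j$. As in Theorem 1 of CP, the estimated dates satisfy

$$\hat k_j=k_j+\omega_j\xi_j,\qquad j=1,\dots,n, \tag{1}$$

where the scales $\omega_j>0$ are known constants and all the $k_j$ and $\xi_j$ are independent. The $k_j$ have an unknown density $f_k$. The $\xi_j$ have the Picard-Yao density

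$$f_\xi(x)=\frac32e^{|x|}\,\Phi\Big(-\frac{3\sqrt{|x|}}2\Big)-\frac12\,\Phi\Big(-\frac{\sqrt{|x|}}2\Big), \tag{2}$$

where $\Phi$ is the standard normal distribution function. This is the density of $\arg\max_v\{W(v)-|v|/2\}$ for a two-sided standard Brownian motion $W$ (Yao, 1987).

Let $K$ be a real kernel. Write $\varphi_k$, $\varphi_\xi$ and $\varphi_K$ for the transforms $\int e^{itx}g(x)\,dx$ of $g=f_k$, $f_\xi$ and $K$. For a bandwidth $h>0$, the estimator of CP is

$$\hat f_k(x)=\frac1{2\pi}\int e^{-itx}\varphi_K(ht)\,\frac1n\sum_{j=1}^nZ_j(t)\,dt,\qquad Z_j(t)=\frac{e^{it\hat k_j}}{\varphi_\xi(\omega_jt)}, \tag{3}$$

and $\mathrm{MISE}(h)=E\int(\hat f_k-f_k)^2$. We need three of their six assumptions, and we keep their labels.

**B2.** $f_k$ is bounded and twice differentiable, and $R=\int (f_k'')^2<\infty$.

**B3.** $\int K=1$, $\int xK(x)\,dx=0$, and $\mu_2=\int x^2K(x)\,dx$ exists, all as Lebesgue integrals.

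**B6.** $J=\int_0^\infty x^3|\varphi_K(x)|^2dx<\infty$.

The square in B2 is missing from the printed assumption of CP, but their theorem and its proof use it. Their B1, that $\varphi_\xi$ has no zero, is part of Lemma 1 below. Their B4 and B5 make the integrand in (3) bounded and integrable. Without them, (3) is read as an inverse transform in $L^2$ and our proof is unchanged.

Let $m_n=n^{-1}\sum_{j}\omega_j^3$. The fixed scales and the rate $n^{-1/2}$ in CP correspond to $m_n$ bounded away from zero and infinity. We allow the wider range

$$m_n/n\to0\quad\text{and}\quad n^{3/5}m_n\to\infty . \tag{4}$$

CP state no formal condition of this kind, but Remark 2 shows that one is needed.

## 3 Rate of convergence of the estimator

The next lemma contains all that we need to know about the error.

**Lemma 1.** *For every real $t$,*

$$\varphi_\xi(t)=\frac{64}\pi\int_0^\infty\frac{v^2}{9+v^2}\,\frac{dv}{(1+v^2)^2+64t^2}>0, \tag{5}$$

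*and $|t|^{3/2}\varphi_\xi(t)\to1$ as $|t|\to\infty$. Consequently, for each $\varepsilon>0$ there is a constant $C_\varepsilon$ such that*

$$\big|\varphi_\xi(t)^{-2}-|t|^3\big|\le\varepsilon|t|^3+C_\varepsilon\quad\text{for all }t. \tag{6}$$

We now state the main theorem of CP. The symbol $\sim$ means that the ratio of the two sides tends to one as $n\to\infty$.

**Theorem 1.** *Assume (1), (2), (4), B2, B3, B6 and $\mu_2\ne0$. For every sequence $h=h_n\to0$,*

$$\mathrm{MISE}(h)\sim\mathrm{AMISE}(h):=\frac{h^4}4\mu_2^2R+\frac{J}{\pi n^2h^4}\sum_{j=1}^n\omega_j^3 . \tag{7}$$

*The AMISE is minimized at*

$$\hat h=\left[\frac{4J\sum_j\omega_j^3}{\pi n^2\mu_2^2R}\right]^{1/8}, \tag{8}$$

*and*

$$\inf_{h>0}\mathrm{MISE}(h)\sim\mathrm{MISE}(\hat h)\sim\frac{|\mu_2|\sqrt{RJ\sum_j\omega_j^3}}{n\sqrt\pi}. \tag{9}$$

*Moreover, any sequence of minimizers of the exact MISE is equivalent to $\hat h$.*

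When $m_n$ is bounded away from zero and infinity, $\hat h$ is of order $n^{-1/8}$ and the optimal MISE is of order $n^{-1/2}$.

**Remarks.** The proof of the theorem uses neither remark. Both are verified at the end of Section 6.

1. To compute the estimator, one may evaluate (5). The result is $\varphi_\xi(t)=8/(r^3+3r^2+4r)$, where $r=\big[(1+\sqrt{1+64t^2})/2\big]^{1/2}$.

2. Formula (9) fails if $n^{3/5}m_n\to0$ or if $m_n/n\to\infty$.

## 4 Bounds under an approximate error law

With series of finite length $T$, the law (2) is only an approximation. CP model this by replacing the $\xi_j$ in (1) by independent copies of a variable $\xi_T$ with CF $\varphi_{\xi_T}$. Their proofs treat these errors as independent of the $k_j$. We take this model as an assumption and do not derive it from the underlying regressions. The estimator still uses $\varphi_\xi$.

We let $h\to0$ with $h\le\min_j\omega_j$. This holds eventually in the setting of CP, where the scales diverge. The following result contains the bounds of their Theorems 2 and 4.

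**Theorem 2.** *Consider the model of this section.*

*(a) Assume B2 and B3, and let $\varphi_K$ vanish outside $[-1,1]$. Suppose $\xi_T$ has a density $f_{\xi_T}$, and put $a_T=\int(f_{\xi_T}-f_\xi)^2$. The integrated variance and squared bias satisfy*

$$\mathrm{Var}=O\Big(\frac{\sum_j\omega_j^3}{n^2h^4}\Big),\qquad \mathrm{Bias}^2=O\Big(\frac{a_T}{h^3}\,\frac{\sum_j\omega_j^2}n\Big)+O(h^4).$$

*(b) Let all $\omega_j$ equal $\omega$, and replace $\omega$ in (3) by an estimator $\hat\omega>0$ with $E(\hat\omega/\omega)^6=O(1)$. Let $\varphi_K$ be the indicator of $[-1,1]$, and suppose $|\varphi_k(t)|=O(|t|^{-\beta})$ with $\beta>1$. Put $b_T=E\int|\varphi_{\xi_T}(t)/\varphi_\xi(\hat\omega t/\omega)-1|^2dt$. Then*

$$\mathrm{MISE}=O\Big(\frac{\omega^3}{nh^4}\Big)+O(h^{2\beta-1})+O\Big(\frac{b_T}\omega\Big).$$

Here we follow the decompositions of CP, with (6) in place of their two lemmas. The bias bound in (a) has $h^{-3}$ where theirs has $h^{-4}$.

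## 5 Conclusion

The rate $n^{-1/2}$ of Theorem 1 depends on the error law only through the positivity of its CF and the tail $|t|^{-3/2}$. Both can be read from the Laplace mixture, without evaluating the CF.

## 6 Proofs

**Proof of Lemma 1.** Let $(\rho,\Theta)$ be the polar coordinates of a standard bivariate normal vector. They are independent, $\Theta$ is uniform, and $P(\rho>s)=e^{-s^2/2}$. This gives Craig's formula: for $z\ge0$,

$$\Phi(-z)=P(\rho\cos\Theta>z)=\frac1\pi\int_0^{\pi/2}e^{-z^2/(2\cos^2\theta)}\,d\theta .$$

For $c>0$, the substitution $v=c\tan\theta$ yields

$$\Phi\Big(-\frac{c\sqrt{|x|}}2\Big)=\frac1\pi\int_0^\infty\frac c{c^2+v^2}\,e^{-(c^2+v^2)|x|/8}\,dv .$$

Insert this in (2) with $c=3$ and $c=1$. The factor $e^{|x|}$ makes the two exponentials equal, so

$$f_\xi(x)=\frac1{2\pi}\int_0^\infty\Big(\frac9{9+v^2}-\frac1{1+v^2}\Big)e^{-(1+v^2)|x|/8}\,dv . \tag{10}$$

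The weight in parentheses equals $8v^2/[(9+v^2)(1+v^2)]\ge0$. The exponential has Fourier transform $16(1+v^2)/[(1+v^2)^2+64t^2]$. Fubini's theorem gives (5).

For $t\neq0$, put $v=\sqrt{8|t|}\,u$ and $\eta=1/(8|t|)$ in (5). By monotone convergence, as $|t|\to\infty$,

$$|t|^{3/2}\varphi_\xi(t)=\frac{\sqrt8}\pi\int_0^\infty\frac{u^2}{u^2+9\eta}\,\frac{du}{(u^2+\eta)^2+1}\ \longrightarrow\ \frac{\sqrt8}\pi\int_0^\infty\frac{du}{u^4+1}=1 .$$

Hence the left side of (6) is at most $\varepsilon|t|^3$ outside a compact interval. It is bounded on that interval because $\varphi_\xi$ is continuous and positive. ∎

**Proof of Theorem 1.** Write $\mathrm{AMISE}(h)=c_1h^4+c_2m_n/(nh^4)$, with $c_1=\mu_2^2R/4$ and $c_2=J/\pi$. Both constants are positive, since a density on $\mathbb R$ is not affine and $\varphi_K(0)=1$.

As $|\varphi_K|$ is bounded and even, B6 gives $L=\int|\varphi_K|^2<\infty$. By (6) and B6, the integrand of (3) is in $L^2$, and so is the bounded density $f_k$. For each $t$, the $Z_j(t)$ are independent, with mean $\varphi_k(t)$ and modulus $1/\varphi_\xi(\omega_jt)$. Plancherel's identity and Tonelli's theorem therefore give $\mathrm{MISE}(h)=B(h)+V(h)$, where

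$$\begin{aligned}B(h)&=\frac1{2\pi}\int|1-\varphi_K(ht)|^2\,|\varphi_k(t)|^2\,dt,\\ V(h)&=\frac1{2\pi n^2}\sum_{j=1}^n\int|\varphi_K(ht)|^2\Big[\varphi_\xi(\omega_jt)^{-2}-|\varphi_k(t)|^2\Big]dt .\end{aligned} \tag{11}$$

*Bias.* By B3 and Taylor's formula, $q(u)=(1-\varphi_K(u))/u^2$ is bounded and tends to $\mu_2/2$ as $u\to0$. The $L^2$ transform of $f_k''$ is $-t^2\varphi_k(t)$. (Continuity of $f_k''$ is not needed, since an everywhere differentiable function with locally integrable derivative is an integral of that derivative; see Rudin, 1987, Theorem 7.21.) Thus $\int t^4|\varphi_k|^2=2\pi R$, and dominated convergence gives

$$\frac{B(h)}{h^4}=\frac1{2\pi}\int|q(ht)|^2\,t^4|\varphi_k(t)|^2\,dt\longrightarrow c_1\quad\text{as }h\to0 .$$

*Variance.* By (6), the bracket in (11) differs from $\omega_j^3|t|^3$ by at most $\varepsilon\omega_j^3|t|^3+C_\varepsilon+1$. Integrating, we obtain for all $n$ and $h$

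$$\Big|V(h)-\frac{c_2m_n}{nh^4}\Big|\le\varepsilon\,\frac{c_2m_n}{nh^4}+\frac{(C_\varepsilon+1)L}{2\pi nh}. \tag{12}$$

The last term is $o(\mathrm{AMISE}(h))$ by (4), because

$$\frac{(n^3m_n^5)^{1/8}}{nh}=(h^4)^{3/8}\Big(\frac{m_n}{nh^4}\Big)^{5/8}\le h^4+\frac{m_n}{nh^4}.$$

Since $\varepsilon$ is arbitrary, (7) follows.

*Optimal bandwidth.* Definition (8) reads $\hat h^8=c_2m_n/(c_1n)$, so

$$\mathrm{AMISE}(h)=\sqrt{c_1c_2m_n/n}\,\Big[(h/\hat h)^4+(\hat h/h)^4\Big].$$

The minimum is attained at $\hat h$ and equals the right side of (9). By (4), $\hat h\to0$, so $\mathrm{MISE}(\hat h)\sim\mathrm{AMISE}(\hat h)\to0$.

Now take any sequence with $\mathrm{MISE}(h_n)\le\mathrm{MISE}(\hat h)$. Then $B(h_n)\to0$. If a subsequence of $h_n$ tended to some $h_*\in(0,\infty]$, Fatou's lemma would give

$$\int|1-\varphi_K(h_*t)|^2\,|\varphi_k(t)|^2\,dt=0,$$

where $\varphi_K(\pm\infty)=0$ by the Riemann-Lebesgue lemma. This is impossible: the integrand is positive for small $t\ne0$, since $\mu_2\neq0$ and $\varphi_k(0)=1$. Hence $h_n\to0$, and (7) gives

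$$\mathrm{MISE}(\hat h)\ge\mathrm{MISE}(h_n)\sim\mathrm{AMISE}(h_n)\ge\mathrm{AMISE}(\hat h)\sim\mathrm{MISE}(\hat h).$$

All these quantities are therefore equivalent. As this holds for every such sequence, (9) follows. The expression for the AMISE above also forces $h_n/\hat h\to1$. ∎

**Proof of Theorem 2.** By (6), there is a constant $C$ such that

$$\varphi_\xi(wt)^{-2}\le C(1+w^3/h^3)\quad\text{for }w>0,\ |t|\le1/h. \tag{13}$$

In both parts we pass to Fourier transforms by Plancherel's identity.

(a) For $|t|\le1/h$, we have $|Z_j(t)|^2\le2C\omega_j^3/h^3$. Independence and integration over this interval give the variance bound. Next, $EZ_j(t)=\varphi_k(t)(1+d_j(t))$, where

$$d_j(t)=\frac{\varphi_{\xi_T}(\omega_jt)-\varphi_\xi(\omega_jt)}{\varphi_\xi(\omega_jt)},\qquad\int_{-1/h}^{1/h}|d_j|^2\le\frac{2C\omega_j^3}{h^3}\cdot\frac{2\pi a_T}{\omega_j}.$$

By convexity, the integrated squared bias is at most $2B(h)+(\pi n)^{-1}\sup|\varphi_K|^2\sum_j\int_{-1/h}^{1/h}|d_j|^2$. Finally, $B(h)=O(h^4)$ because $q$ is bounded.

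(b) For $|t|>1/h$, the transform of $\hat f_k-f_k$ is $-\varphi_k(t)$, which contributes $O(h^{2\beta-1})$. For $|t|\le1/h$, it is

$$\frac{D(t)}{\varphi_\xi(\hat\omega t)}+\varphi_k(t)\Big[\frac{\varphi_{\xi_T}(\omega t)}{\varphi_\xi(\hat\omega t)}-1\Big],\qquad D(t)=\frac1n\sum_j\big(e^{it\hat k_j}-Ee^{it\hat k_j}\big).$$

The second term contributes $O(b_T/\omega)$, by the substitution $u=\omega t$. As $D(t)$ is an average of bounded, centered, independent variables, $E|D(t)|^4=O(n^{-2})$ uniformly in $t$. By (13) and the Cauchy-Schwarz inequality, the first term has second moment $O(\omega^3/(nh^3))$. It therefore contributes $O(\omega^3/(nh^4))$. ∎

**Proof of the Remarks.** For Remark 1, let $p_1,p_2,p_3$ have positive real parts. Partial fractions give

$$\int_0^\infty\frac{v^2\,dv}{(v^2+p_1^2)(v^2+p_2^2)(v^2+p_3^2)}=\frac{\pi}{2(p_1+p_2)(p_1+p_3)(p_2+p_3)} .$$

Apply this to (5) with $p_1=3$, $p_2=\sqrt{1+8it}$ and $p_3=\bar p_2$. Then $p_2+p_3=2r$ and $|3+p_2|^2=2(r^2+3r+4)$, which gives the formula.

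For Remark 2, the bias step and the Fatou argument above show that $B(h)\ge c\min(h^4,1)$ for some $c>0$. Since $\varphi_\xi\le1$, (11) gives $V(h)\ge L/(2\pi nh)-O(1/n)$ uniformly in $h$. The infimum of the MISE is thus at least of order $n^{-4/5}$, while the right side of (9) is $o(n^{-4/5})$ if $n^{3/5}m_n\to0$. On the other hand, letting $h\to\infty$ in (11) and (12) shows that the infimum is at most $\int f_k^2$, while the right side of (9) diverges if $m_n/n\to\infty$. ∎
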